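# The Price of Oblivious Fairness in Image Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

An image reconstruction algorithm is *obliviously* fair if it is fair to every possible grouping of people without being told the groups. Posterior Sampling has this property and at most doubles the reconstruction error, but it is computationally intractable. We determine what oblivious fairness costs when computation is limited.

Given any reconstruction method with error $r$ in $\mathbb R^d$, a diffusion denoiser for the prior, and a simulator of the measurements, our algorithm uses $Q$ calls to achieve Symmetric Pairwise Error within $\varepsilon$ for all groups at once. It needs no assumption on the prior or the measurements, and its error is of order
$$r\cdot\frac{\sqrt{d\,\min\{d,\log(Q/\varepsilon)\}}}{\log Q}.$$
This is optimal in $d$, $Q$ and $\varepsilon$, even for the weaker goal of Proportional Representation. If one-way functions exist, no polynomial-time algorithm of any kind avoids a factor of nearly $\sqrt d$. The price comes from an equivalence with privacy: for every prior on every finite metric space, the cost of exact oblivious fairness is characterized by the least leakage of an accurate privacy mechanism.

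## 1 Introduction

After a super-resolution model (Menon et al., 2020) turned a blurred photograph of Barack Obama into a White man, Jalal et al. (2021a) asked what it means for a reconstruction to be fair. Since there is no neutral way to divide people into groups, they sought guarantees that hold for all groups simultaneously.

Three of their definitions can be met in this way:

- *Proportional Representation* (PR): each group is as frequent among the outputs as among the inputs.
- *Symmetric Pairwise Error* (SPE): any two groups are confused equally often in both directions.
- *Conditional Proportional Representation* (CPR): PR holds given the measurement.

Posterior Sampling meets all three, and nothing else meets CPR obliviously.

Gupta et al. (2024) then showed that Posterior Sampling is intractable, even with a good diffusion model. Oblivious CPR is therefore out of reach in general. The status of PR and SPE is less clear. A fresh sample from the prior satisfies both, but ignores the user. A trained regressor may be accurate, but satisfies neither. Can an efficient algorithm be both accurate and fair?

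A natural attempt is to add noise to an accurate estimate and denoise it with the diffusion model. However, if the estimator moves minority faces toward the majority, the denoiser treats the moved face as real, and the bias survives. Our algorithm runs the estimator on each *candidate* reconstruction too. It then compares the user's estimate with the candidate's estimate. Both sides carry the same bias, so the comparison is symmetric. The remaining question is how much noise makes it affordable.

**Problem Setting.** An image $x^*\sim P$ yields a measurement $y$. A *baseline* method, which may be arbitrarily unfair, turns $y$ into an estimate $\tilde x$ within distance $r$ of $x^*$. We may simulate this pipeline on images of our choice, and we may call a denoiser for $P$. With $Q$ calls, we want an output $\hat x$ that is obliviously fair up to $\varepsilon$. The *price* is the factor by which the error must grow.

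**Our Contributions: Algorithms.** We give an algorithm, Private Posterior Sampling, that achieves oblivious SPE for every prior and every measurement process. With an exact denoiser and a baseline of bounded error, SPE holds exactly, so it covers arbitrarily small groups. The algorithm also tolerates a denoiser that is accurate only on average over its training distribution.

**Our Contributions: Lower Bounds.** The price of this algorithm is optimal up to an absolute constant. With unlimited computation the price is at most 2. With $Q=d^{\Theta(1)}$ calls it is as follows, for both PR and SPE.

| Tolerance $\varepsilon$ | Price |
|---|---|
| between $d^{-O(1)}$ and $1/4$ | $\Theta(\sqrt{d/\log d})$ |
| $e^{-k}$, with $\log d\le k\le d$ | $\Theta(\sqrt{dk}/\log d)$ |
| $0$ | $\Theta(d/\log d)$ |

The first row already holds for inpainting with an exact denoiser. Assuming one-way functions, its exponent $1/2$ is also optimal for algorithms that know the prior completely.

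**Our Contributions: Privacy.** These are the rates of differential privacy with privacy parameter $\log Q$, and we prove an equivalence that explains why. On any finite metric space, an exactly fair algorithm making $Q$ calls yields an accurate mechanism with leakage $O(Q)$, and conversely. This addresses the question of Jalal et al. (2021a) about data other than images.

### 1.1 Related Work

Oblivious PR is the "perfect perceptual quality" of Blau and Michaeli (2018), whose statistical cost is a constant factor. Laszkiewicz et al. (2024) benchmark the fairness of upsampling methods, and Ohayon et al. (2024) propose a groupwise perceptual definition. These works do not bound computational cost.

Hardness of sampling a posterior or tilt is proved by Gupta et al. (2024), Bruna and Han (2024), and Moitra et al. (2026). Our lower bounds apply to a much easier task: get the frequency of one group roughly right, given a warm start and polynomial slack in the error. On the positive side, Xun et al. (2025) sample the posterior from a warm start when the prior is locally log-concave. To our knowledge, the only earlier efficient method that applies to arbitrary priors is plain noising and denoising (Meng et al., 2022), which is also the first step of Xun et al. The standard total variation argument gives it price $O(\sqrt d/\varepsilon)$. We improve the dependence on $\varepsilon$ exponentially and reach $\varepsilon=0$.

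Several ingredients are borrowed:

- Adding noise to a summary statistic and matching it against simulations is noisy approximate Bayesian computation, which is known to be calibrated (Fearnhead and Prangle, 2012; Wilkinson, 2013; Gong, 2022). We show that denoiser proposals make it efficient, and that the resulting tradeoff is optimal.
- Takao et al. (2026) use a related acceptance ratio in a Markov chain that is exact in the limit. Feldman and Talwar (2021) use rejection sampling to compress private mechanisms.
- Our leakage is a local form of maximal leakage (Issa et al., 2020). Theorem 4.2 follows the volume arguments of Hardt and Talwar (2010). Dwork et al. (2012) give a different link between fairness and privacy, for classifiers.
- Xun and Price (2026) use hidden codebooks for lower bounds on unconditional sampling.
- Theorem 4.3 follows Gupta et al. in hiding the value of a one-way function below the noise level of its input. To make that value hard to alter, we use secret sharing on a tree (Shamir, 1979; Mossel and Peres, 2003).

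## 2 Fairness definitions under a computational budget

Logarithms are natural, and all sets and maps are measurable. Proofs are in Appendix A.

### 2.1 Approximate oblivious fairness

**Definition 2.1.** An algorithm satisfies *$\varepsilon$-PR* if, for every set $c$,
$$|\Pr(\hat x\in c)-\Pr(x^*\in c)|\le\varepsilon .$$
It satisfies *$\varepsilon$-SPE* if, for all sets $c,c'$,
$$|\Pr(\hat x\in c,\,x^*\in c')-\Pr(\hat x\in c',\,x^*\in c)|\le\varepsilon .$$

Taking $c'$ to be the whole space shows that $\varepsilon$-SPE implies $\varepsilon$-PR. At $\varepsilon=0$ these are the oblivious definitions of Jalal et al. (2021a). For $\varepsilon>0$, they protect groups whose mass is well above $\varepsilon$.

### 2.2 The price of fairness

An *instance* consists of a prior $P$, a measurement process, and a baseline. It is *$(r,\delta)$-accurate* if $\Pr(\operatorname{dist}(\tilde x,x^*)>r)\le\delta$. In $\mathbb R^d$ the distance is Euclidean.

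An algorithm receives $y$, $\tilde x$ and $r$. It may make two kinds of calls, each answered with fresh randomness:

- $\mathsf{Simulate}(x)$ returns a measurement of $x$ and the baseline's estimate from it.
- $\mathsf{Denoise}(u,\sigma)$ returns a sample of $x\sim P$ conditioned on $x+\mathcal N(0,\sigma^2I)=u$.

The second call is what reverse diffusion computes when started from $u$ at noise level $\sigma$.

**Definition 2.2.** $\mathrm{Price}_{\rm PR}(d,Q,\varepsilon)$ is the infimum of those $R$ for which one algorithm does the following on every $(r,0)$-accurate instance in $\mathbb R^d$, for every $r>0$:

1. It makes at most $Q$ calls in expectation.
2. It satisfies $\varepsilon$-PR.
3. It has $\|\hat x-x^*\|\le Rr$ with probability at least $1/2$.

$\mathrm{Price}_{\rm SPE}$ is defined in the same way with $\varepsilon$-SPE.

Throughout, write
$$L=\min\{d,\log(Q/\varepsilon)\},\qquad \Psi=\frac{\sqrt{dL}}{\log Q},$$
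with $L=d$ when $\varepsilon=0$.

**Theorem 2.3 (The price of oblivious fairness).** *For all $100\le Q\le e^d$ and $0\le\varepsilon\le1/4$,*
$$\Psi/6000\;\le\;\mathrm{Price}_{\rm PR}(d,Q,\varepsilon)\;\le\;\mathrm{Price}_{\rm SPE}(d,Q,\varepsilon)\;\le\;14\,\Psi .$$

In particular, a constant price requires exponentially many calls.

## 3 Private Posterior Sampling

The algorithm works on any metric space. Let $\kappa(u\mid\tilde x)$ be a probability density in $u$, which we call the *mechanism*. Let $\varphi(u\mid x)\ge0$ be a function such that $P_\varphi(u)=\mathbb E_{x\sim P}\,\varphi(u\mid x)$ is a probability density. A *denoiser for $\varphi$* samples from $P(dx)\varphi(u\mid x)/P_\varphi(u)$. Fix $M\ge1$ and $N\in\mathbb N\cup\{\infty\}$.

> **Private Posterior Sampling**
>
> 1. Draw $u\sim\kappa(\cdot\mid\tilde x)$.
> 2. For at most $N$ rounds: denoise $u$ to get $x'$, and simulate $x'$ to get its estimate $\tilde x'$. Output $x'$ and stop with probability
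> $$\min\Big\{1,\ \frac{\kappa(u\mid\tilde x')}{M\,\varphi(u\mid x')}\Big\}.$$
> 3. If no round accepts, output $\tilde x$.

Its behavior is governed by
$$\Delta=\mathbb E\int\big(\kappa(u\mid\tilde x)-M\varphi(u\mid x^*)\big)_+\,du .$$
This is the divergence that defines $(\log M,\Delta)$-differential privacy. It is small when $u$ does not reveal whether it came from the estimate or from the true image.

**Theorem 3.1.** *Let $\varepsilon_0=\Delta+M/N$. Private Posterior Sampling satisfies $\varepsilon_0$-SPE and takes at most $M+N\Delta$ rounds in expectation, where $\infty\cdot0=0$. For every estimator $h$ and every $t\ge 0$,*
$$\Pr\big(\operatorname{dist}(\hat x,x^*)>2t\big)\le\varepsilon_0+2\Pr\big(\operatorname{dist}(h(u),x^*)>t\big).\tag{1}$$
*If $\varepsilon_0=0$, then $\Pr(\hat x\in c\mid u)=\Pr(x^*\in c\mid u)$ for every $c$.*

*If the denoiser has total variation error at most $\eta$ on average over $u\sim P_\varphi$, then the SPE bound and (1) hold with $\varepsilon_0+2M\eta$ in place of $\varepsilon_0$.*

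So the exact algorithm satisfies CPR with respect to $u$. It discards part of the measurement and is an exact posterior sampler for what remains.

### 3.1 Diffusion models

Let $\varphi(\cdot\mid x)$ be the density of $\mathcal N(x,\sigma^2I)$. Let $\kappa(\cdot\mid\tilde x)$ be the density of $\mathcal N(\tilde x,\sigma^2I)$ conditioned on $\|u-\tilde x\|\le\sigma\sqrt{2d}$. Set
$$\sigma=\frac{4r\sqrt L}{\log Q},\qquad M=Q/4,\qquad N=\lceil 2M/\varepsilon\rceil ,$$
with $N=\infty$ when $\varepsilon=0$.

**Theorem 3.2.** *Let $100\le Q\le e^d$ and $0\le\varepsilon\le1/4$. On every $(r,\varepsilon/8)$-accurate instance, this algorithm makes at most $Q$ calls in expectation and satisfies $\varepsilon$-SPE. Its error is at most $14\Psi r$ with probability at least $1-\varepsilon$.*

*If $e^H$ balls of radius $r$ cover all but $\beta$ of the mass of $P$, then with probability at least $1-\varepsilon-4\beta$ its error is at most*
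$$10r+23r\,\frac{\sqrt{L\,(H+\log(1/\beta))}}{\log Q}.$$

The second bound replaces the ambient dimension by the approximate covering entropy of Jalal et al. (2021b). The algorithm does not need to know $H$. When $\varepsilon=0$ the first bound holds almost surely, so every group receives the same guarantee on distortion.

### 3.2 Fairness requires privacy

Fix a finite metric space $X$, a prior $P$ on it, and $r$. In this subsection algorithms know $P$, and only calls to $\mathsf{Simulate}$ are counted.

Let $Q_{\rm PR}(\rho,\beta)$ be the infimum of the expected budgets with which one algorithm achieves $0$-PR and $\Pr(\operatorname{dist}(\hat x,x^*)>\rho)\le\beta$ on all $(r,0)$-accurate instances with prior $P$. Define $Q_{\rm SPE}$ likewise.

**Definition 3.3.** The *leakage* of a mechanism $\kappa$ from $X$ to $X\cup\{\bot\}$ is
$$\operatorname{Leak}(\kappa)=\mathbb E_{x\sim P}\sum_u\ \max_{\tilde x:\ \operatorname{dist}(\tilde x,x)\le r}\kappa(u\mid\tilde x).$$
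Regard $\bot$ as infinitely far from every point. Let $\Lambda(\rho,\beta)$ be the least leakage of a mechanism that has $\Pr(\operatorname{dist}(u,x^*)>\rho)\le\beta$ on all these instances.

A mechanism that is $\lambda$-differentially private for inputs within distance $r$ has leakage at most $e^\lambda$.

**Theorem 3.4 (Fairness is equivalent to privacy).** *For every $X,P,r,\rho$ and $\beta>0$,*
$$Q_{\rm SPE}(2\rho,4\beta)\;\le\;\Lambda(\rho,2\beta)\;\le\;\frac e\beta\,Q_{\rm PR}(\rho,\beta)+4 .$$
*The first inequality is achieved by Private Posterior Sampling.*

Since $Q_{\rm PR}\le Q_{\rm SPE}$, the three quantities agree up to these changes of parameters. This is a counterpart, under a budget, of the uniqueness theorem of Jalal et al. (2021a). For each prior, every exactly fair algorithm is matched, at twice the error, by Posterior Sampling from a privatized estimate.

For discrete data the price can be far higher than for images.

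**Corollary 3.5.** *Let $P$ be uniform on $\{0,1\}^d$ with Hamming distance. If $r,\rho$ are positive integers with $r+\rho\le d/3$, then $Q_{\rm PR}(\rho,1/4)\ge(2^{r-1}-4)/(4e)$.*

For example, a baseline that misplaces only $\log^2d$ bits cannot be made exactly fair with polynomially many calls without misplacing a constant fraction of the bits, with probability above $1/4$, on some instance.

## 4 Lower bounds

In an *inpainting* instance, $y$ is a known subset of the coordinates of $x^*$, and the baseline fills the others with zeros.

**Theorem 4.1.** *If $Q\ge100$ and $d\ge130\log Q$, then*
$$\mathrm{Price}_{\rm PR}(d,Q,1/4)\ge\frac1{800}\sqrt{\frac d{\log Q}} .$$
*This holds even if the algorithm only has to handle inpainting instances.*

Protecting very small groups costs more. The pipeline may contain a rare fault that funnels users toward one small group. An algorithm that never sees the fault in its simulations must still blur enough to undo it.

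**Theorem 4.2.** *Let $Q\ge100$, let $k$ be an integer with $6\log Q\le k\le d$, and let $\varepsilon\le9^{-k}$. Then*
$$\mathrm{Price}_{\rm PR}(d,Q,\varepsilon)\ge\frac{\sqrt{dk}}{17\log Q}.$$
*This holds even if the prior is the uniform distribution on a known cube.*

Finally, the factor $\sqrt d$ does not come from treating the diffusion model as a black box.

**Theorem 4.3.** *Assume one-way functions exist, and let $\gamma>0$. There is an explicit family of $(r,0)$-accurate inpainting instances with $d\to\infty$, each with a group $c$ recognizable in polynomial time, such that:*

1. *$\mathsf{Denoise}$ can be implemented in polynomial time at every noise level, with average total variation error $d^{-\omega(1)}$.*
2. *Every polynomial-time algorithm with $|\Pr(\hat x\in c)-\Pr(x^*\in c)|\le1/4$ has $\|\hat x-x^*\|\ge d^{1/2-\gamma}r$ with probability at least $3/4-o(1)$.*

On these instances Posterior Sampling has error at most $2r$, and Theorems 3.1 and 3.2 give error $O(\sqrt d\,r)$ in polynomial time.

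## 5 Limitations

Our guarantees are relative to the prior of the denoiser. They prevent an algorithm from adding bias, but do not repair a model trained on the wrong population. SPE also balances numbers of errors, so a minority can still have a higher error rate.

The price is a worst-case quantity. For natural images, a factor $\sqrt d$ may make the error bound uninformative unless the covering entropy is small. We have run no experiments. The baseline must also be accurate on all but an $\varepsilon/8$ fraction of users.

Theorem 4.2 and the lower bounds of Section 3.2 use the fact that the measurement process is available only through simulation. For known linear measurements, Theorem 4.1 matches our algorithm whenever $\varepsilon\ge Q^{-O(1)}$. We do not know whether smaller $\varepsilon$ costs more in that case.

## 6 Conclusion

Oblivious fairness survives the intractability of Posterior Sampling. Any accurate reconstruction method can be efficiently converted into one whose confusion matrix is symmetric for every choice of groups. The conversion costs accuracy, and we have determined that cost up to a constant factor. It is the cost of hiding the difference between an image and its estimate. A natural next question is which properties of real priors and estimators make that difference cheaper to hide.

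## Appendix A: Proofs

### Proof of Theorem 3.1

Let $\pi$ be the law of $(x^*,\tilde x)$. Define
$$a_u(x,\tilde x)=\min\{\kappa(u\mid\tilde x),\,M\varphi(u\mid x)\},\qquad A(u)=\int a_u\,d\pi ,$$
and let $\pi_u=a_u\pi/A(u)$ when $A(u)>0$.

*The true image.* Given $(x^*,\tilde x,u)$, toss an auxiliary coin with success probability $a_u(x^*,\tilde x)/\kappa(u\mid\tilde x)$, independently of Step 2. Let $G$ be the event that it succeeds. Then $\Pr(G^c)=\Delta$. Restricted to $G$, the triple has law $a_u(x,\tilde x)\,\pi(dx,d\tilde x)\,du$. So on $G$ the variable $u$ has sub-probability density $A$, and given $G$ and $u$, the pair $(x^*,\tilde x)$ has law $\pi_u$.

*The output.* Fix $u$ with $A(u)>0$, which implies $P_\varphi(u)>0$. A round proposes $(x',\tilde x')$ from $\varphi(u\mid x')\,\pi/P_\varphi(u)$ and accepts with probability $a_u(x',\tilde x')/(M\varphi(u\mid x'))$. Its overall acceptance probability is therefore
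$$p(u)=\frac{A(u)}{MP_\varphi(u)} .$$
Let $\tau$ be the first accepting round if the loop is never cut off. Given $u$, the accepted pair has law $\pi_u$ and is independent of $\tau$, $G$ and $(x^*,\tilde x)$.

*Running time.* We have
$$\mathbb E[\tau\mathbf 1_G]=\int_{A>0}\frac{A(u)}{p(u)}\,du\le M\int P_\varphi(u)\,du=M .\tag{2}$$
Off $G$ there are at most $N$ rounds, which gives the bound $M+N\Delta$.

*Fairness and accuracy.* Let $E=G\cap\{\tau\le N\}$. By (2) and Markov's inequality, $\Pr(E^c)\le\varepsilon_0$. Given $E$ and $u$, the images $x^*$ and $\hat x$ are independent and identically distributed. The contributions of $E$ to the two probabilities in the definition of SPE are thus equal, and each contribution of $E^c$ lies in $[0,\varepsilon_0]$. This proves $\varepsilon_0$-SPE, and also the conditional identity when $\varepsilon_0=0$.

If $\operatorname{dist}(\hat x,x^*)>2t$, then $\hat x$ or $x^*$ is farther than $t$ from $h(u)$. These two events have equal probability on $E$, which proves (1).

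*An inexact denoiser.* Let $\eta(u)$ be its total variation error at $u$. Couple the ideal and actual runs round by round. Given $u$, they separate with probability at most $\eta(u)/p(u)$. The probability that $G$ holds and they separate is then at most
$$\int_{A>0}\frac{A(u)\eta(u)}{p(u)}\,du\le M\eta .$$
So the contribution of $E$ to each probability above changes by at most $M\eta$. ∎

### Proof of Theorem 3.2

Note that $\log Q\le L\le d$, so $\Psi\ge1$.

Let $\xi=u-\tilde x$, which is independent of $(x^*,\tilde x)$. By Markov's inequality, the event on which the Gaussian is conditioned has probability at least $1/2$. A standard normal exceeds $t\ge 0$ with probability at most $\frac12e^{-t^2/2}$. Hence for every unit vector $v$,
$$\Pr(\langle\xi,v\rangle>\sigma t)\le e^{-t^2/2}.\tag{3}$$

With $b=\tilde x-x^*$, we have
$$\frac{\kappa(u\mid\tilde x)}{\varphi(u\mid x^*)}\le2\exp\Big(\frac{\langle\xi,b\rangle}{\sigma^2}+\frac{\|b\|^2}{2\sigma^2}\Big).$$
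Suppose $\|b\|\le r$. The inequality $\langle\xi,b\rangle\le\sigma r\sqrt{2L}$ always holds if $L=d$. Otherwise, by (3), it fails with probability at most $e^{-L}=\varepsilon/Q$. When it holds, the exponent is at most
$$\frac{\sqrt2}4\log Q+\frac{\log^2Q}{32L}\le0.39\log Q ,$$
so the ratio is at most $2Q^{0.39}\le M$. Therefore
$$\Delta\le\Pr\big(\kappa(u\mid\tilde x)>M\varphi(u\mid x^*)\big)\le\varepsilon/8+\varepsilon/100=0.135\,\varepsilon,$$
and $\varepsilon_0\le0.635\,\varepsilon$.

For $\varepsilon>0$ we have $N\le3M/\varepsilon$, and for $\varepsilon=0$ we have $\Delta=0$. In both cases Theorem 3.1 gives at most $2M=Q/2$ rounds in expectation, each with two calls. It also gives $\varepsilon$-SPE.

Apply (1) with $h(u)=u$ and $t=r+\sigma\sqrt{2d}$. The failure probability is at most $\varepsilon_0+\varepsilon/4\le\varepsilon$, and $2t=(2+8\sqrt2\,\Psi)r\le14\Psi r$.

For the second bound, let $h(u)$ be a ball center nearest to $u$, and let $z$ be a center nearest to $x^*$. Put $s=\sigma\sqrt{2(H+\log(1/\beta))}$. By (3) and a union bound, the following all hold except with probability $\varepsilon/8+2\beta$:
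$$\|b\|\le r,\qquad\|z-x^*\|\le r,\qquad\langle\xi,z'-z\rangle\le s\|z'-z\|\ \text{ for all centers }z'.$$
In that case $\|u-h(u)\|\le\|u-z\|$ gives
$$\|h(u)-z\|^2\le2\langle u-z,\,h(u)-z\rangle\le(4r+2s)\,\|h(u)-z\| .$$
So $\|h(u)-x^*\|\le5r+2s$. Apply (1) with $t=5r+2s$, and use $16\sqrt2<23$. ∎

### A lemma on rare faults

An *$r$-channel* is a measurement process that maps each $x$ to a random point $y$ within distance $r$ of $x$. With the baseline $\tilde x=y$, it gives an $(r,0)$-accurate instance.

**Lemma A.1.** *Fix $P$, and suppose an algorithm satisfies $\varepsilon$-PR for every $r$-channel. Fix one $r$-channel $W$ and an integer $N\ge0$. Let $K(c\mid y)$ be the probability that, on input $y$ and with simulations answered by $W$, the algorithm stops within $N$ calls and outputs a point of $c$. Then for every set $c$ and every map $T$ that moves each point by at most $r$,*
$$\mathbb E_{x\sim P}\,K(c\mid T(x))\le e(N+1)\,(P(c)+\varepsilon).$$

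*Proof.* Let $\mu=1/(N+1)$. Consider the $r$-channel that applies $T$ with probability $\mu$ and $W$ otherwise, independently at each use. The prior, and hence the denoiser, is unchanged.

With probability $\mu(1-\mu)^N\ge\mu/e$, the true measurement uses $T$ and the first $N$ simulations use $W$. So under this channel
$$P(c)+\varepsilon\;\ge\;\Pr(\hat x\in c)\;\ge\;\frac\mu e\,\mathbb E_{x\sim P}\,K(c\mid T(x)).\qquad∎$$

### Proof of Theorem 3.4

*First inequality.* Assume $\Lambda(\rho,2\beta)$ is finite, and let $\kappa$ attain it. Set
$$M=\operatorname{Leak}(\kappa),\qquad N=\infty,\qquad\varphi(u\mid x)=\frac1M\max_{\operatorname{dist}(\tilde x,x)\le r}\kappa(u\mid\tilde x).$$
Then $P_\varphi$ sums to one, and $\Delta=0$ on every $(r,0)$-accurate instance. The algorithm knows $P$, so it can denoise without making calls. Theorem 3.1 gives $0$-SPE with at most $M$ expected simulations. Apply (1) with $t=\rho$ and $h(u)=u$, defining $h(\bot)$ arbitrarily. The error exceeds $2\rho$ with probability at most $4\beta$.

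*Second inequality.* Take a $0$-PR algorithm with expected budget $Q$ and accuracy $(\rho,\beta)$. Let $N=\lfloor Q/\beta\rfloor$.

For an $r$-channel $W$, let $\kappa_W$ be the mechanism that runs the algorithm with simulations answered by $W$, and returns $\bot$ if more than $N$ calls are needed. When the input is also generated by $W$, Markov's inequality shows that $\kappa_W$ misses $x^*$ by more than $\rho$ with probability at most $2\beta$.

For $u\in X$, let $T_u(x)$ maximize $\kappa_W(u\mid\tilde x)$ over the points $\tilde x$ within $r$ of $x$. Lemma A.1 with $c=\{u\}$ gives
$$\mathbb E_{x\sim P}\,\kappa_W(u\mid T_u(x))\le e(N+1)P(u).$$
Sum over $u\in X$, and add at most $1$ for $u=\bot$. This gives $\operatorname{Leak}(\kappa_W)\le eQ/\beta+4$.

It remains to remove the dependence on $W$. The mechanisms with leakage at most $eQ/\beta+4$ form a compact convex set, as do the $r$-channels. The miss probability is bilinear in the mechanism and the channel. Against each channel, some mechanism in the set has miss probability at most $2\beta$. By von Neumann's minimax theorem, one mechanism achieves this against all channels. Every $(r,0)$-accurate instance gives $(x^*,\tilde x)$ the same law as some $r$-channel does, so $\Lambda(\rho,2\beta)\le eQ/\beta+4$. ∎

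### Proof of Corollary 3.5

Let $\kappa$ be feasible for $\Lambda(\rho,1/2)$. Fix $u\in\{0,1\}^d$ and $j\le\rho$. For each $x$ at distance $j+r$ from $u$, bound the maximum in Definition 3.3 from below by the average over the points at distance $j$ from $u$ and distance $r$ from $x$. By symmetry, all points at distance $j$ from $u$ receive the same total weight, so
$$\sum_{\operatorname{dist}(x,u)=j+r}\ \max_{\operatorname{dist}(\tilde x,x)\le r}\kappa(u\mid\tilde x)\;\ge\;\frac{\binom d{j+r}}{\binom dj}\sum_{\operatorname{dist}(\tilde x,u)=j}\kappa(u\mid\tilde x).$$
The ratio of binomials is at least $2^r$, because $j+r\le d/3$.

Sum over $j$ and $u$, and divide by $2^d$. This gives $\operatorname{Leak}(\kappa)\ge2^r\Pr(\operatorname{dist}(u,x^*)\le\rho)$, where the probability is under the identity channel. Hence $\Lambda(\rho,1/2)\ge2^{r-1}$. Apply Theorem 3.4 with $\beta=1/4$. ∎

### Proof of Theorem 4.1

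*The instance.* Let $k=\lceil18\log Q\rceil\le19\log Q$ and $m=d-k$, so that $m\ge d/2\ge65\log Q$. Write $x=(w,z)$, where $w\in\mathbb R^m$ is observed and $z\in\mathbb R^k$ is missing.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of $\{\pm1\}^m$. A greedy choice therefore gives $\mathcal C\subset\{\pm1\}^m$ with $|\mathcal C|\ge e^{m/8}$ and pairwise Hamming distances above $m/4$.

Let $Z=\{-64,0,64\}^k$, and let $f:\mathcal C\to Z$ be a uniformly random function. The prior is
$$P=0.98\,\mathrm{Unif}\{(w,f(w)):w\in\mathcal C\}+0.01\,\mathrm{Unif}(\mathcal C\times Z)+0.01\,\mathcal N(0,16I_m)\otimes\mathrm{Unif}(Z).$$
The instance is $(r,0)$-accurate with $r=64\sqrt k$. Let $c$ be the set of points whose coordinatewise rounding to $\{\pm1\}^m\times Z$ lies on the graph of $f$. Then $P(c)\ge0.98$.

*A fair and accurate algorithm guesses $f$.* Suppose that, for every $f$, an algorithm has budget $Q$, satisfies $\frac14$-PR, and has error at most $\sqrt m/2$ with probability at least $1/2$. Let $N=\lceil10Q\rceil$. With probability at least $1-0.02-0.27-0.5-0.1=0.11$, all of the following hold:

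- $x^*$ comes from the first component.
- $\hat x\in c$.
- The error is at most $\sqrt m/2$.
- At most $N$ calls are made.

A point whose first block rounds to a codeword other than $y$ is farther than $\sqrt m/2$ from $x^*$. So on this event the last block of $\hat x$ rounds to $f(y)$. By averaging, there is $w^*\in\mathcal C$ such that, on input $w^*$, the algorithm guesses $z^*=f(w^*)$ within $N$ calls with probability at least $0.11$ over $f$ and the run.

*The denoiser hides $z^*$.* Let $P^-$ be $P$ with the first component's atom at $(w^*,z^*)$ removed. This measure does not depend on $z^*$. A query $(u,\sigma)$, with $u=(u_1,u_2)$, returns the removed atom with some probability $\alpha$. Otherwise it is answered as it would be for $P^-$.

Write $g_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$, and set
$$\ell(z)=\frac{g_\sigma(u_2-z)}{3^{-k}\sum_{z'\in Z}g_\sigma(u_2-z')},$$
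so that $\mathbb E\,\ell(z^*)=1$. Comparing the posterior weight of the atom with those of the second and third components gives
$$\alpha\le98\,\ell(z^*),\qquad\alpha\le\frac{98\,\ell(z^*)}{|\mathcal C|}\cdot\frac{g_\sigma(u_1-w^*)}{g_{\sqrt{\sigma^2+16}}(u_1)}.\tag{4}$$

Suppose $\sigma\ge16$. By the triangle and Cauchy–Schwarz inequalities,
$$\frac{\|u_1\|^2}{\sigma^2+16}\le\frac{\|u_1-w^*\|^2}{\sigma^2}+\frac m{16}.$$
The last ratio in (4) is thus at most $(1+16/\sigma^2)^{m/2}e^{m/32}\le e^{m/16}$. Hence $\mathbb E\,\alpha\le98e^{-m/16}\le98Q^{-4}$.

Suppose $\sigma<16$. We have $\ell(z)=\prod_i3p_i(z_i)$, where each $p_i$ is a distribution on $\{-64,0,64\}$ with
$$p_i(-64)\,p_i(64)=e^{-64^2/\sigma^2}p_i(0)^2\le e^{-16}.$$
One of its three values is therefore at most $e^{-8}$, so
$$\mathbb E\sqrt{3p_i(z_i^*)}\le\frac{\sqrt2+e^{-4}}{\sqrt3}\le e^{-1/6}.$$
Since $\alpha\le\sqrt\alpha\le10\sqrt{\ell(z^*)}$, we get $\mathbb E\,\alpha\le10e^{-k/6}$.

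In both cases, $\mathbb E\,\alpha\le10Q^{-3}$ for every query chosen independently of $z^*$.

*Conclusion.* Run the algorithm with the denoiser of $P^-$. Simulations only apply a known projection, so the queries and output of this run are independent of $z^*$. Couple it with the true run, so that they agree until the removed atom is first returned. The true run then guesses $z^*$ within $N$ calls with probability at most $3^{-k}+10NQ^{-3}<0.02$, a contradiction. The price is therefore at least
$$\frac{\sqrt m/2}{64\sqrt k}\ge\frac1{128}\sqrt{\frac d{38\log Q}}\ge\frac1{800}\sqrt{\frac d{\log Q}}.\qquad∎$$

### Proof of Theorem 4.2

Suppose an algorithm meets Definition 2.2 with error $\rho=r\sqrt{dk}/(17\log Q)$. Let $P$ be uniform on a cube so large that $x^*$ is within $r$ of the boundary with probability at most $1/8$. Let $W$ be the identity channel, and let $N=\lceil8Q\rceil$.

*A typical run.* Under $W$, with probability at least $1/4$, the input $y$ is farther than $r$ from the boundary, the algorithm stops within $N$ calls, and $\|\hat x-y\|\le\rho$.

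For a uniformly random set $S$ of $k$ coordinates and any vector $v$, we have $\mathbb E\|v_S\|^2=(k/d)\|v\|^2$. Put $a=\rho\sqrt{2k/d}$. By Markov's inequality and averaging, we can fix $S$ so that, with probability at least $1/8$, the three conditions above hold and $\|\hat x_S-y_S\|\le a$. Call this event $F$.

*The group.* Choose a maximal $9a$-separated set on the torus $\mathbb R^k/(9a\mathbb Z)^k$. Shift it uniformly at random and lift it to a periodic set $\Gamma\subset\mathbb R^k$. Points of $\Gamma$ are at least $9a$ apart, and the balls of radius $9a$ around them cover $\mathbb R^k$. Define
$$c=\{x:\operatorname{dist}(x_S,\Gamma)\le a\}.$$
Every fixed $x$ lies in $c$ with the same probability $p$ over the shift. Comparing volumes gives $p\ge9^{-k}\ge\varepsilon$.

*The fault.* Let $\theta=3(\log Q)/k\le1/2$. If $\|x_S-z\|\le4a$ for some $z\in\Gamma$, let $T$ replace $x_S$ by $z+(1-\theta)(x_S-z)$. Otherwise let $T(x)=x$. Each point moves by at most $4a\theta=12\sqrt2\,r/17<r$.

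Let $Y$ be the set of points $y$ of the cube that are farther than $r$ from its boundary and satisfy $\operatorname{dist}(y_S,\Gamma)\le2a$. Each $y\in Y$ has a preimage under one of the contractions, because $2a/(1-\theta)\le4a$. That preimage is within $r$ of $y$, so it lies in the cube. Hence on $Y$, the law of $T(x)$ for $x\sim P$ has density at least $(1-\theta)^{-k}\ge Q^3$ relative to $P$.

*Conclusion.* If $F$ holds and $\hat x\in c$, then $y\in Y$. So for every shift, Lemma A.1 gives
$$Q^3\Pr(F,\ \hat x\in c)\le Q^3\int_YK(c\mid y)\,dP(y)\le\mathbb E_{x\sim P}\,K(c\mid T(x))\le9eQ\,(P(c)+\varepsilon).$$
The run under $W$ does not depend on the shift. Averaging over the shift gives $Q^3p/8\le18eQp$. Thus $Q^2\le144e$, contradicting $Q\ge100$. ∎

### Proof of Theorem 2.3

The upper bound is Theorem 3.2, and the middle inequality holds because SPE implies PR. The lower bound has three cases.

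*Case $d<130\log Q$.* Here $\Psi\le d/\log Q<130$. Let $P$ be uniform on the vertices of an equilateral triangle with circumradius $r$. Let the measurement be constant, and let the baseline output the center. Any output is within distance $0.8r$ of at most one vertex, and it is independent of $x^*$. So the price is at least $0.8\ge\Psi/6000$.

*Case $d\ge130\log Q$ and $L\le40\log Q$.* Theorem 4.1 gives price at least $\Psi/(800\sqrt{40})\ge\Psi/6000$.

*Case $L>40\log Q$.* Let $k=\lfloor L/5\rfloor$. Then $6\log Q\le L/6\le k\le d$, and $k\log9\le L-\log Q\le\log(1/\varepsilon)$. Theorem 4.2 gives price at least $\Psi/(17\sqrt6)$. ∎

### Proof of Theorem 4.3

Let $f:\{\pm1\}^k\to\{0,1\}^k$ be one-way. It is standard that a one-way function may be taken to preserve length. Fix a prime $q\ge5$, to be chosen in terms of $\gamma$, and set
$$D=\lceil\log_2k\rceil,\qquad n=(q-1)^D=\mathrm{poly}(k),\qquad\sigma_0=2q^3 .$$

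*A code.* Encode a bit $b$ on a tree of depth $D$ in which the children of each node are indexed by $\mathbb F_q\setminus\{0\}$. The root holds $b$. A node holding $s$ draws $\alpha$ uniformly from $\mathbb F_q$ and gives child $i$ the symbol $s+i\alpha$. Let $\mathrm{Enc}(b)\in\{0,\dots,q-1\}^n$ list the leaves. This code has two properties.

**(i)** *Any encoding of $0$ and any encoding of $1$ differ in at least $(q-2)^D$ places.*

If $s\ne s'$, then $s+i\alpha=s'+i\alpha'$ for at most one $i$. So a node at which the two trees differ has at least $q-2$ children at which they differ.

**(ii)** *If $\sigma\ge\sigma_0$, the laws of $\mathrm{Enc}(b)+\mathcal N(0,\sigma^2I)$ for $b=0,1$ are within $2^{-k}$ in total variation.*

The pointwise minimum of the densities $\mathcal N(s,\sigma^2)$, for $0\le s\le q-1$, is attained at $s=0$ or $s=q-1$. Its integral is therefore $1-p_0$, where
$$p_0=\mathrm{TV}\big(\mathcal N(0,\sigma^2),\mathcal N(q-1,\sigma^2)\big)\le q/\sigma\le1/(2q^2).$$
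Splitting off this common part shows that the noisy word can be generated from an observation that reveals each leaf independently with probability $p_0$ and erases it otherwise.

Call a leaf *open* if it is revealed, and an internal node open if at least two of its children are open. Fix the erasure pattern. We claim that the observation below a node that is not open has a law independent of that node's symbol. This is clear for leaves. At an internal node, the subtrees are independent given the children's symbols. By induction, only the symbol of the open child, if there is one, affects the observation. That symbol is uniform whatever the parent holds, which proves the claim.

If $p_j$ is the probability that a node of height $j$ is open, then $q^2p_{j+1}\le(q^2p_j)^2$. So the root is open with probability at most $2^{-2^D}\le2^{-k}$, which proves (ii).

*The instance.* Draw $z$ uniformly from $\{\pm1\}^k$. Using independent encodings, let
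$$x^*=\big(\mathrm{Enc}(f(z)_1),\dots,\mathrm{Enc}(f(z)_k),\ \sigma_0k\,z\big).$$
The last $k$ coordinates are missing. Thus $d=k(n+1)$ and $r=\sigma_0k^{3/2}$.

Let $c$ be the set of points whose coordinatewise rounding to $\{0,\dots,q-1\}^{kn}\times\{\pm\sigma_0k\}^k$ lies in the support of $P$. Then $P(c)=1$. Membership is decided by decoding each tree from its leaves and evaluating $f$.

*Part 1.* Write the noisy image as $(u_1,u_2)$, where $u_2$ consists of the last $k$ coordinates. The denoiser first samples $z$ from its posterior given $u_2$ alone, which is a product distribution. It then samples the encodings from their exact posterior given $f(z)$ and $u_1$, by dynamic programming on the trees. Both steps take polynomially many arithmetic operations and evaluations of Gaussian densities.

The average error of this denoiser is $\mathbb E\,\mathrm{TV}\big(P(z\mid u_1,u_2),P(z\mid u_2)\big)$.

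- If $\sigma\le\sigma_0$, then $z=\operatorname{sign}(u_2)$ except with probability $ke^{-k^2/2}$. On average, each posterior is within that distance of the point mass at $\operatorname{sign}(u_2)$. The error is at most $2ke^{-k^2/2}$.
- If $\sigma\ge\sigma_0$, then by (ii) the law of $(z,u_1,u_2)$ is within $k2^{-k}$ of the law in which $u_1$ is replaced by an independent noisy encoding of the zero string. Under that law, $P(z\mid u_2)$ is the exact posterior. By the triangle inequality, the error is at most $2k2^{-k}$.

Both bounds are $d^{-\omega(1)}$.

*Part 2.* Suppose $\hat x\in c$ and $\|\hat x-x^*\|<\frac12(q-2)^{D/2}$. Each observed coordinate that rounds to a wrong value contributes at least $1/4$ to the squared error. By (i), the rounded point therefore has the same root bits as $x^*$. Its last block then gives $\hat z$ with $f(\hat z)=f(z)$.

The measurement $y$ can be sampled in polynomial time from $f(z)$ alone. Since $f$ is one-way, this event has probability $o(1)$ for every polynomial-time algorithm. By hypothesis $\Pr(\hat x\in c)\ge3/4$. So with probability at least $3/4-o(1)$,
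$$\frac{\|\hat x-x^*\|}r\ge\frac{(q-2)^{D/2}}{2\sigma_0k^{3/2}}.$$

Finally, $k\le2^D=n^{\nu}$ and $(q-2)^D=n^{1-\nu'}$, where $\nu$ and $\nu'$ depend only on $q$ and tend to $0$ as $q\to\infty$. The ratio above is at least $n^{(1-\nu'-3\nu)/2}/(2\sigma_0)$, while $d\le2n^{1+\nu}$. For a large enough constant $q$, the ratio exceeds $d^{1/2-\gamma}$ for all large $k$. ∎
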